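# Limits of the Bowing Theorem in Serial Learning: Weak Feedback, Arbitrary Curves, and a Tower Bound for Orderly Runs

Claude

*Autonomous unpublished manuscript*

The serial position curve of the Grossberg–Pepe network is studied with its feedback term retained, for one presentation of a list and a positive spiking threshold. For a fixed input pulse and presentation rate, and bounded total initial strength per cell, the single bow is shown to survive weak feedback, uniformly in list length and network size. Without such restrictions no theorem about the shape of the curve is possible. At any positive feedback strength, every finite sequence in (0, 1) is exactly the curve produced by a suitable single-peaked pulse, presentation rate, initial strength, and network size. The examples are orderly: cells fire one at a time and recover between items. Their size is a tower of exponentials whose height is about the list length. Among orderly runs, a tower of asymptotically the same height is shown to be necessary for some curves.

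**KEY WORDS:** Serial learning; bowing; primacy; spiking thresholds; bare field; Hebbian feedback; cooperative systems; tower-type lower bounds.

## 1. INTRODUCTION

This paper asks how much of the Grossberg–Pepe theory of serial learning survives when the network's signals are allowed to excite its cells. In their network,⁽¹⁾ a list of $L$ items is presented to $n$ identical cells, and a correlation law builds associations between the cells. Let $y_j$ be the final relative strength of the association from item $j$ to item $j+1$. The sequence $y_1,\dots,y_{L-1}$ is the *serial position curve*.

Grossberg and Pepe proved that this curve is bowed: it falls and then rises, or in a degenerate case only falls. Their result was announced in Ref. 2 and extends Grossberg's treatment of zero threshold⁽³⁾; see Ref. 4 for a later account of the theory. It concerns the *bare field*, in which feedback is deleted, since they could not compute the curve in the full system. We know of no later theorem that determines its shape there. A U-shaped curve has recently been derived under a smallness condition in a different many-body model, causal self-attention.⁽⁵⁾

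We first extend bowing to the full system at weak feedback and positive threshold (Theorem 1). For one fixed list this would be essentially a matter of continuity. Successive values of the bare curve can, however, differ by amounts exponentially small in $L$, whereas our bound on the feedback does not depend on $L$ or $n$.

That bound does depend on the pulse and the presentation rate, and Theorem 2 shows that it must. However weak the feedback, a single pulse, common to all items and satisfying all the hypotheses of Ref. 1, can make a large enough network produce any curve at all. With only $n=L$ cells, any ranking of the positions by difficulty can be produced. The conclusion is of the same kind as Smale's theorem that competition permits arbitrary dynamics,⁽⁶⁾ although the method is unrelated.

The examples are enormous. Theorem 3 shows that this is unavoidable when cells fire one at a time and recover between items. One sufficiently deep fall of the curve then forces the peak potential to be exponentiated at essentially every later item. That Hebbian feedback can run away is well known.⁽⁷⁾ Here the runaway is deduced from the relative strengths alone, for every admissible pulse.

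## 2. THE NETWORK AND ITS BARE FIELD

Let $n\ge L\ge3$. Cell $v_i$ has potential $x_i$, and the association from $v_j$ to $v_k$, $j\neq k$, has strength $z_{jk}$. The equations are

$$\dot x_i=-\alpha x_i+\beta\sum_{l\ne i}s_lz_{li}+I_i \tag{1}$$

$$\dot z_{jk}=\delta s_jx_k,\qquad s_j(t)=[x_j(t-\tau)-\Gamma]^+ \tag{2}$$

where $\alpha,\delta,\tau,\Gamma>0$ and $\beta\ge0$. The inputs are $I_i(t)=J(t-(i-1)\tau)$ for $i\le L$, and $I_i=0$ for $i>L$. The bare field is the case $\beta=0$. We keep the conditions of Ref. 1:

- (a) all $x_i$ vanish on $[-\tau,0]$, and all $z_{jk}(0)=\epsilon>0$;
- (b) $J>0$ on an interval $(0,\lambda)$ with $\lambda<\tau$, and $J=0$ elsewhere;
- (c) $J$ is continuous, rises to one maximum, and then falls;
- (d) $\int_0^\lambda e^{-\alpha(\lambda-u)}J(u)\,du>\Gamma$.

Their fifth condition, that associations do not decay, is built into (2). A *run* is a solution under (a)–(d). In all runs considered below the signals $s_j$ eventually stop, and we set

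$$y_j=z_{j,j+1}(\infty)\Big/\sum_{k\ne j}z_{jk}(\infty),\qquad 1\le j\le L-1 \tag{3}$$

Call $[(j-1)\tau,j\tau]$ the $j$th *interval*. On each interval the signals are known from the preceding one, so (1)–(2) is linear there. Hence the solution exists for all time, is unique and nonnegative, and depends continuously on $J$ over bounded times.

We often use the standard *comparison principle*.⁽⁸⁾ A nonnegative solution of a linear system with nonnegative off-diagonal coefficients can only increase when the coefficients, sources, or initial data are increased.

**Lemma 1** (*Shifting the List*). Read indices modulo $n$, and put $\tilde x_i(t)=x_{i+1}(t+\tau)$ and $\tilde z_{ik}(t)=z_{i+1,k+1}(t+\tau)$. On $[0,(L-1)\tau]$ these functions solve (1)–(2) with the same inputs $I_i$, and $\tilde x_i\ge x_i$, $\tilde z_{ik}\ge z_{ik}$.

*Proof.* In this range, $I_{i+1}(t+\tau)=I_i(t)$ for every $i$. No signal arrives before time $\tau$. The initial data therefore agree, except that $\tilde x_n(t)=x_1(t+\tau)\ge0$ on $[-\tau,0]$. Apply comparison on successive intervals. ∎

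## 3. BOWING UNDER WEAK FEEDBACK

Call the curve *bowed* if $y_1>\dots>y_i\le y_{i+1}<\dots<y_{L-1}$ for some $i$, the monotone cases included. Let $X(t)=\int_0^te^{-\alpha(t-u)}J(u)\,du$, with $X=0$ for $t\le0$. Let $m$ be the least positive integer such that $X(m\tau)<\Gamma$.

**Theorem 1** (*Uniform Persistence of Bowing*). Fix $\alpha,\delta,\tau,\Gamma,z_*>0$ and a pulse $J$ satisfying (b)–(d). There is $\beta_0>0$ such that the curve is bowed whenever $\beta\le\beta_0$, $n\ge L\ge3$, and $(n-1)\epsilon\le z_*$. Moreover, $y_{j+1}<y_j$ for $j\le L-m-1$, and $y_{j+1}-y_j$ has its bare-field sign for all but at most one $j$.

*Proof.* The constants $c,C>0$ depend only on the fixed data. There are three steps.

*Step 1: uniform bounds.* Let $u(t)$ be the sum over all cells of the excess of $x_i$ over its bare-field value. Each excess is nonnegative. Suppose that $u<\Gamma-X(m\tau)$ up to the present time. Then $s_i=0$ for $i>L$, and for $i\le L$ the signal $s_i$ vanishes outside $(i\tau,(i+m)\tau)$. At most $m$ signals are therefore present at once, and

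$$\sum_kx_k\le C,\qquad s_i\le C,\qquad \sum_{k\ne i}z_{ik}\le C \tag{4}$$

Thus $\dot u\le-\alpha u+C\beta$. For small $\beta$, continuation shows that these facts hold for all time and that $u\le C\beta$.

Let $N_j$ and $D_j$ be the numerator and denominator of (3). Both are within $C\beta$ of their bare-field values, and $c\le N_j\le D_j\le C$.

*Step 2: the end of the list.* Put $F_l=\int[X(t)-\Gamma]^+X(t-l\tau)\,dt$. In the bare field, $z_{jk}(\infty)=\epsilon+\delta F_{k-j-1}$ for $k\le L$, and $z_{jk}=\epsilon$ for $k>L$. Hence

$$\frac1{y_{j+1}}-\frac1{y_j}=\frac{\delta(F_{-j-1}-F_{L-j-1})}{\epsilon+\delta F_0}+O(\beta) \tag{5}$$

Since $X$ decreases after time $\lambda$, the numbers $F_{-j-1}$ are positive and decrease in $j$. From $F_l=\int_0^\infty[X(t+l\tau)-\Gamma]^+X(t)\,dt$, we see that $F_1>\dots>F_{m-1}$ and that $F_l=0$ for $l\ge m$.

For $L-m\le j\le L-2$, the main term of (5) thus decreases by at least $c$ at each step. If $\beta$ is small, the left side also decreases strictly in this range, and it has the sign of the main term with at most one exception. For $j\le L-m-1$ the main term is positive. It remains to prove $y_{j+1}<y_j$ for these $j$ when $\beta>0$.

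*Step 3: the rest of the list.* Work on $[0,(L-1)\tau]$ in the notation of Lemma 1. Put

$$d_k=\tilde x_k-x_k,\quad d=\sum_kd_k,\quad w_{ik}=\tilde z_{ik}-z_{ik},\quad \tilde s_i(t)=s_{i+1}(t+\tau)$$

Then $0\le\tilde s_i(t)-s_i(t)\le d_i(t-\tau)$, and

$$\dot w_{ik}=\delta[\tilde s_id_k+(\tilde s_i-s_i)x_k] \tag{6}$$

$$\dot d_k=-\alpha d_k+g_k,\qquad g_k=\beta\sum_{i\ne k}[\tilde s_iw_{ik}+(\tilde s_i-s_i)z_{ik}]\ge0$$

We have $d(0)>0$ and $\dot d\ge-\alpha d$, the latter also on $[-\tau,0]$. Therefore $d(t')\le Cd(t)$ whenever $t'\ge-\tau$ and $0\le t-t'\le(m+1)\tau$.

If $\tilde s_i(t)>0$, then $w_{ik}$ has been growing from zero for a time at most $m\tau$. By (4) and (6), $\sum_kw_{ik}(t)\le Cd(t)$. It follows that $\sum_kg_k\le C\beta d$. Consequently $|\dot d|\le Cd$, and the shares $\pi_k=d_k/d$ satisfy

$$|\dot\pi_k|\le C\beta \tag{7}$$

Let $l=\lceil\beta^{-1/2}\rceil$, and suppose first that $j\ge l$. At time $(j-l)\tau$, the cells numbered $j-l+1,\dots,j+1$ have received no input. They have zero initial data in both solutions, because $j+1<n$. By symmetry their shares are equal, so each is at most $1/l$. If instead $j<l$, we use $\pi_j(0)=\pi_{j+1}(0)=0$. In either case, (7) gives

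$$\pi_j,\ \pi_{j+1}\le 1/l+C\beta(l+m)\le C\sqrt\beta\qquad\text{on }[(j-1)\tau,(j+m)\tau]$$

On this range $d$ varies by a bounded factor. Integrating (6), and using $\int\tilde s_j\ge\int[X-\Gamma]^+>0$, we find

$$N_{j+1}-N_j\le C\sqrt\beta\,d(j\tau),\qquad D_{j+1}-D_j\ge\delta\int\tilde s_j(d-d_j)\,dt\ge c\,d(j\tau)$$

For small $\beta$, the ratio of these increments is less than $N_j/D_j$. Hence $y_{j+1}<y_j$. ∎

## 4. ARBITRARY CURVES, PRIMACY, AND NETWORK SIZE

We now fix the physiological constants and let the pulse and the presentation rate vary.

**Definition.** A run is *orderly* if $x_k>\Gamma$ occurs only for $k\le L$ and only during the $k$th interval, and if all potentials are at most $\Gamma/2$ at the times $\tau,2\tau,\dots,L\tau$.

In an orderly run all potentials return to zero. The corresponding bare field has $m=1$, so its curve simply decreases.

Write $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(i+1)=\exp \mathrm{Tow}(i)$. Let $\log^*x$ be the least $i$ with $\mathrm{Tow}(i)\ge x$.

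**Theorem 2** (*Every Curve Occurs*). Fix $\alpha,\beta,\delta,\Gamma>0$ and $0<\eta<1/2$. There is an integer $C_*$, depending only on these numbers, such that the following holds for all $L\ge3$ and all $p_1,\dots,p_{L-1}\in[\eta,1-\eta]$.

(I) For every $n\ge\mathrm{Tow}(L+\log^*L+C_*)$, some choice of $J,\tau,\epsilon$ gives an orderly run with $y_j=p_j$ for all $j$.

(II) For every $n\ge L$ and every sufficiently small $\epsilon$, some choice of $J,\tau$ gives an orderly run whose odds $y_j/(1-y_j)$ are a common multiple of the numbers $p_j/(1-p_j)$.

Thus the middle of the list can be the easiest part, easy and hard positions can alternate, or one chosen position can stand out. All cells are identical, and all items are presented alike.

**Theorem 3** (*Cost of a Deep Fall*). Fix $\alpha,\beta,\delta,\Gamma>0$, and put $x_*=\alpha/\sqrt{\beta\delta}$. There is $K\ge2$, depending only on $\Gamma/x_*$, with the following property. If an orderly run has $y_k\le y_j/K$ for some $j<k\le L-3$, then

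$$\max_tx_L(t)\ge x_*\mathrm{Tow}(L-k-1),\qquad n\ge(1-y_{L-1})\frac{x_*}{\Gamma}\mathrm{Tow}(L-k-1)$$

In other words, strong primacy early in a long list is out of reach of orderly runs with moderate potentials, whatever pulse is used.

**Corollary 1** (*Size of a Universal Orderly Network*). Fix $\alpha,\beta,\delta,\Gamma>0$ and $0<\eta\le1/(2K)$. Let $n(L)$ be the least $n$ for which orderly runs produce every curve in $[\eta,1-\eta]^{L-1}$. Then

$$L-O(1)\le\log^*n(L)\le L+\log^*L+O(1)$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $L\ge5$ and apply Theorem 3 to the curve with $y_2=\eta$ and all other values $1/2$. ∎

## 5. ASSOCIATIONAL STRENGTHS WITHIN ONE INTERVAL

Measure time in units of $1/\alpha$, potentials and $\Gamma$ in units of $x_*$, strengths in units of $\alpha/\beta$, and $J$ in units of $\alpha x_*$. Then $\alpha=\beta=\delta=1$, as we assume from now on. Write

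$$Ef(t)=\int_0^te^{-(t-u)}f(u)\,du,\qquad X_1=EJ$$

Suppose that during the $(j+1)$st interval only the signal $\sigma$ from $v_j$ arrives. Count time from the start of the interval. The pair $(x_{j+1},z_{j,j+1})$ solves

$$\dot X=-X+\sigma Z+J,\qquad\dot Z=\sigma X \tag{8}$$

Each of the $n-2$ competing pairs $(x_k,z_{jk})$, $k\ne j,j+1$, solves

$$\dot B=-B+\sigma W,\qquad\dot W=\sigma B \tag{9}$$

The potential $x_j$ decays. We reserve $(B,W)$ for the solution of (9) with initial data $(0,1)$.

**Lemma 2.** Let $\sigma,J\ge0$ be continuous, and let $(X,Z)$ solve (8) with nonnegative data. Put $q=Z/W$ and $\phi=B/W$.

(i) $q$ is nondecreasing. If $X(0)=0$, then $\dot q\le\sigma X_1/W$.

(ii) $\dot W/W=\sigma\phi$, $\ \dot\phi=-\phi+\sigma(1-\phi^2)$, and $0\le\phi\le\min(1,E\sigma)$.

(iii) $\int_u^{u+1}\sigma/W\le4$ for all $u\ge0$. If $\sigma\ge g$ on $[u,u']$, where $0<g\le1$, then $\int_u^{u'}\sigma/W\le4+3/g$.

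Following ratios of traces in this way is a device from Grossberg's pattern learning theorems.⁽⁹⁾

*Proof.* The function $V=XW-ZB$ satisfies $\dot V=-V+JW$ and $V(0)=X(0)$. Also $\dot q=\sigma V/W^2$. Since $W$ is nondecreasing, (i) follows. Part (ii) follows by differentiation.

For (iii), put $\mu=\int_u^t\sigma$. On $[u,u+1]$ we have $B\ge\mu/e$, and hence $W\ge1+\mu^2/(2e)$. The first integral is therefore at most $\frac\pi2\sqrt{2e}<4$. If $\sigma\ge g$, then $\dot\phi\ge g-2\phi$, so $\phi\ge g/3$ on $[u+1,u']$. There $\sigma/W\le(3/g)\dot W/W^2$, which gives the second bound. ∎

The *ideal chain* is obtained by starting each interval from zero and letting it last forever. For a continuous input $J\ge0$ on $[0,\infty)$, start from $X_1=EJ$ and put $\sigma_j=[X_j-\Gamma]^+$. Let $(X_{j+1},Z_j)$ solve (8) with $\sigma=\sigma_j$ and zero data. Define $B_j,W_j,q_j$ correspondingly. By comparison, $X_j$ is nondecreasing in $j$.

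**Lemma 3** (*Rising Inputs*). In the ideal chain, let $J$ be nondecreasing on $[0,T]$, and put $A_i=1+Z_i$. Then each $\sigma_i$ is nondecreasing on $[0,T]$, and for arguments in this range,

$$\sigma_{i+1}(t)\le\sigma_i(t)A_i(t),\qquad\sigma_{i+1}(t+1)\ge\tfrac12\sigma_i(t)Z_i(t) \tag{10}$$

If also $X_{j+1}\le2\Gamma$ on $[0,T]$, then on $[0,T]$

$$A_j^{2^{i-j}}\le A_i\le8(1+\Gamma^2)A_j^{2^{i-j}},\qquad i<j \tag{11}$$

*Proof.* The operator $E$ preserves the class of nonnegative nondecreasing functions, so monotonicity follows by induction. Put $U_i=E(\sigma_iZ_i)$. All signals vanish until $X_1$ exceeds $\Gamma$, and thereafter $X_1\ge\Gamma$. Hence $\sigma_{i+1}=\sigma_1+U_i$. Now (10) follows from $U_i\le\sigma_iZ_i$ and $U_i(t+1)\ge(1-e^{-1})\sigma_i(t)Z_i(t)$.

Under the last hypothesis, $\Gamma\sigma_i\le\dot Z_i\le2\Gamma\sigma_i$ and $U_i\le\Gamma$ for $i\le j$. For $i<j$, (10) gives $\dot A_{i+1}\le2A_i\dot A_i$, so $A_{i+1}\le A_i^2$. Conversely,

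$$Z_{i+1}(t)\ge\Gamma\int_0^tU_i=\Gamma\int_0^t\sigma_iZ_i-\Gamma U_i(t)\ge\tfrac14Z_i(t)^2-\Gamma^2$$

Thus $A_i^2\le8(1+\Gamma^2)A_{i+1}$. Downward induction on $i$ yields (11). ∎

## 6. PROOF THAT EVERY CURVE OCCURS

The idea is as follows. A faint signal strengthens essentially only the correct association. A stronger one multiplies the correct and incorrect associations by nearly the same factor, and so freezes their ratio. Later items emit stronger signals and freeze earlier in the pulse. The list therefore reads the rising part of the pulse from right to left, and each position can be set separately.

Put $\rho_j=p_j/(1-p_j)$. Let $\theta$ range over the box $\Theta=\prod_j[\rho_j/2,3\rho_j/2]$. In this section $C$ denotes various constants of the form $C_0^L$, with $C_0$ depending only on $\Gamma$ and $\eta$. Set

$$R=\exp(C_14^L),\qquad a_j=2^{1-j},\qquad h_j=R^{-2+3a_j/4}\qquad(1\le j\le L-1)$$

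Here $C_1$ is large in terms of $\Gamma$ and $\eta$. Since $a_j/4\ge2^{-L}$, this makes every expression $CR^{-a_j/4}$ as small as we please, uniformly in $L$. The proof has five steps, of which the first three concern the ideal chain.

*Step 1: the pulse.* Let $\omega(t)=[1-e^{-t}]^+$, and begin with the input $(\Gamma+h_{L-1})\omega(t)$. For $j=L-1,L-2,\dots,1$ in turn, let $t_j$ be the time at which

$$Z_j(t_j)=\theta_jR$$

under the input defined so far. If $j\ge2$, then add $h_{j-1}\omega(t-t_j)$ to the input. Each $t_j$ is finite, since $Z_j\ge\Gamma\int\sigma_1\to\infty$.

On $[0,t_j]$ we have $\sigma_1\le Lh_j$ and $A_j\le CR$. Note that $\sum_{i<j}2^{i-j}=1-a_j$. As long as $X_{j+1}\le2\Gamma$, Lemma 3 gives

$$\sigma_j\le Ch_jR^{1-a_j}=CR^{-1-a_j/4},\qquad\sigma_{j+1}\le CR^{-a_j/4}<\Gamma \tag{12}$$

By continuation, (11) and (12) hold throughout $[0,t_j]$. In particular, for $j\ge2$ we have $Z_{j-1}(t_j)\le C\sqrt R<\theta_{j-1}R$. Hence $t_{L-1}<\dots<t_1$, and later additions do not disturb earlier times. Each $t_j$ is continuous in $\theta$, because $\dot Z_j(t_j)>0$.

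Let $J$ equal this input on $[0,t_1]$, where it is strictly increasing and at most $2\Gamma$. Then let $J$ fall linearly to zero in time $\ell=\frac12\log(X_1(t_1)/\Gamma)\in(0,1)$, and put $\lambda=t_1+\ell$. Condition (c) holds. So does (d), since $X_1(\lambda)\ge e^{-\ell}X_1(t_1)>\Gamma$.

We have $E\omega(t)=1-(1+t)e^{-t}$, so $\sigma_1\ge R^{-2}/2$ for $R\le t\le t_1$. As $Z_1(t_1)=\theta_1R$, it follows that

$$\lambda\le R^4,\qquad\int J\le R^5 \tag{13}$$

*Step 2: freezing.* We claim that

$$|q_j(\infty)/R-\theta_j|\le\eta/4 \tag{14}$$

On $[0,t_j]$ the signal $\sigma_j$ is nondecreasing, so $E\sigma_j\le\sigma_j$. Lemma 2(ii) and (12) give

$$\log W_j(t_j)\le\int_0^{t_j}\sigma_j^2\le\sigma_j(t_j)Z_j(t_j)/\Gamma\le CR^{-a_j/4}$$

Hence $|q_j(t_j)/R-\theta_j|\le CR^{-a_j/4}$. By Lemma 2(i), it remains to bound $\int_{t_j}^\infty\sigma_jX_1/W_j$.

We have $X_1\le2\Gamma$, and $X_1$ decays exponentially after time $t_1+1$. By Lemma 2(iii), the ranges $[t_j,t_j+j]$ and $[t_1,\infty)$ contribute at most $C$.

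If anything is left, then $j\ge2$ and $t_j+j<t_1$. Since $X_1(t_j)>\Gamma$, the term added at $t_j$ gives $\sigma_1(t_j+1)\ge(1-2/e)h_{j-1}$. By (11), $A_i(t_j)\ge2$ for $i<j$, so $Z_i(t_j)\ge A_i(t_j)/2$. Iterating the second inequality in (10) and using (11), we obtain

$$\sigma_j\ge C^{-1}h_{j-1}R^{1-a_j}=C^{-1}R^{-1+a_j/2}\qquad\text{on }[t_j+j,t_1]$$

By Lemma 2(iii), this range contributes at most $CR^{1-a_j/2}$. This proves (14).

*Step 3: size of the chain.* Put $M_1=R^5$, $M_{j+1}=\exp(3M_j)$, and $M=M_{L+1}$. If $\int\sigma_j\le M_j$, then Gronwall's inequality and (13) give

$$X_{j+1}+Z_j\le M_1e^{M_j},\qquad B_j+W_j\le e^{M_j}$$

and therefore

$$\int\sigma_{j+1}\le\int X_{j+1}\le M_1+M_jM_1e^{M_j}\le M_{j+1}$$

By induction, $\int\sigma_j$, $X_{j+1}+Z_j$, and $B_j+W_j$ are at most $M$ for $j\le L$. Once $J$ and $\sigma_j$ have stopped, $X_{j+1}$ falls to $\Gamma/4$ within time $\log(4M/\Gamma)$. Since $\lambda+L\log(4M/\Gamma)\le M$, we have $X_j(t)\le\Gamma/4$ for $t\ge M$ and $j\le L$.

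*Step 4: return to the network.* Let $n\ge L$ be arbitrary, and take

$$0<\epsilon\le e^{-M^2},\qquad\tau=M+\log(\Gamma/\epsilon^2),\qquad\kappa_j=e^{3jM}\epsilon$$

Then (b) holds, and $\kappa_j\le e^{-M}$ for $j\le L+1$. We prove the following assertions about the $j$th interval of the actual run, by induction on $j\le L$. Time is counted from the start of the interval.

- The potential $x_j$ is within $\kappa_j$ of $X_j$ on $[0,M]$, and is at most $\Gamma/2$ on $[M,\tau]$.
- All other potentials stay at most $\Gamma/2$.
- All potentials are at most $\epsilon^2$ at the end of the interval.

These are clear for $j=1$. If they hold for $j$, then in the next interval only $v_j$ sends a signal $\sigma$. It is supported in $[0,M]$, and $\int|\sigma-\sigma_j|\le M\kappa_j\le1$.

Compare $(x_{j+1},z_{j,j+1})$ with $(X_{j+1},Z_j)$, and each competing pair $(x_k,z_{jk})/\epsilon$ with $(B_j,W_j)$. In the norm given by the sum of absolute values, the initial differences are at most $2\epsilon$. By Gronwall's inequality the differences never exceed

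$$e^{M+1}(2\epsilon+M^2\kappa_j)\le\kappa_{j+1} \tag{15}$$

The competing potentials thus stay below $\epsilon(M+1)\le\Gamma/2$, and $x_{j+1}\le\Gamma/2$ at time $M$. After that time all potentials decay freely, and the choice of $\tau$ completes the induction.

In the $(L+1)$st interval there is no input, and the estimate for competing pairs applies to every $k\ne L$. No cell fires again. The run is therefore orderly, and the strengths are final at time $(L+1)\tau$.

*Step 5: exact fitting.* Define

$$\Phi_j(\theta)=\frac{(n-2)\epsilon}R\cdot\frac{y_j}{1-y_j}$$

This is continuous on $\Theta$. By (15), $R\Phi_j$ is a quotient whose numerator and denominator are within $e^{-M}$ of $Z_j(\infty)\le M$ and $W_j(\infty)\ge1$, respectively. Hence $|R\Phi_j-q_j(\infty)|\le1$, and (14) gives

$$|\Phi_j(\theta)-\theta_j|\le\eta/2\le\rho_j/2$$

The map $\theta\mapsto\rho+\theta-\Phi(\theta)$ therefore sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point, at which

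$$\frac{y_j}{1-y_j}=\frac R{(n-2)\epsilon}\,\rho_j,\qquad1\le j\le L-1$$

This proves (II). If $n\ge2+Re^{M^2}$, we may take $\epsilon=R/(n-2)$, and then $y_j=p_j$.

Finally, $4M_1\le\mathrm{Tow}(\log^*L+C_2)$ for an integer $C_2$ depending only on $\Gamma$ and $\eta$. Also $4M_{j+1}\le\exp(4M_j)$ and $2+Re^{M^2}\le\exp\exp(4M)$. Thus (I) holds with $C_*=C_2+2$. ∎

## 7. PROOF OF THE LOWER BOUND

We prove Theorem 3. In this section $X_i,\sigma_i,Z_i$ refer to the given orderly run, with no approximation:

$$X_i(t)=x_i((i-1)\tau+t),\quad\sigma_i=[X_i-\Gamma]^+,\quad Z_i(t)=z_{i,i+1}(i\tau+t),\quad0\le t\le\tau$$

Then $X_1=EJ$, and $(X_{i+1},Z_i)$ solves (8) with $\sigma=\sigma_i$ and $Z_i(0)=\epsilon$. Define $B_i,W_i,q_i,\phi_i$ as in Lemma 2. By Lemma 1 and comparison, $X_i,\sigma_i,Z_i,B_i,W_i$ are nondecreasing in $i$. Put $H_i=\max X_i$. Again there are five steps.

*Step 1: $q_i$ determines $y_i$ within a factor of two.* With $\nu=(n-2)\epsilon$, we claim that

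$$1+\nu/q_i(\tau)\le1/y_i\le2[1+\nu/q_i(\tau)] \tag{16}$$

Let $(B_i^*,W_i^*)$ solve (9) with $\sigma=\sigma_i$ and data $(1,0)$. When $X_i$ first reaches $\Gamma$, we have $\Gamma(B_i^*,W_i^*)\le(X_{i+1},Z_i)$, and comparison preserves this inequality. Also $B_i^*W_i-W_i^*B_i=e^{-t}>0$. Since $X_{i+1}(\tau)\le\Gamma/2$, the values at $t=\tau$ satisfy

$$B_i^*\le\tfrac12,\qquad\Gamma W_i^*\le Z_i,\qquad W_i^*B_i\le\tfrac12W_i \tag{17}$$

For the rest of this step, evaluate these functions at $\tau$. Let $S_i=\sum_{l\ne i,i+1}x_l(i\tau)$. Then $S_1=0$ and $S_{i+1}\le\Gamma/2+B_i^*S_i+\nu B_i$. By induction, $S_i\le\Gamma+2\nu B_i$.

The incorrect associations leaving $v_i$ have total final strength $\nu W_i+S_iW_i^*$. By (17), this lies between $\nu W_i$ and $2\nu W_i+Z_i$, which proves (16).

The hypothesis $y_k\le y_j/K$, with $K\ge2$, now gives $q_k(\tau)\le2q_j(\tau)/K$. Let $a$ be the first time at which $X_k=\Gamma$, and let $b$ be the last time at which $X_j=\Gamma$. The functions $Z_j,W_j$ are constant after time $b$, and Lemma 2(i) gives $q_k(\tau)\ge q_k(b)\ge Z_j(b)/W_k(b)$. Therefore

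$$W_k(b)/W_j(b)\ge K/2 \tag{18}$$

*Step 2: the threshold absorbs none of the excess signal.* Put

$$Y=X_k(0)e^{-t}+E(J+\sigma_jZ_j)$$

Then $X_j\le X_{j+1}\le Y$, and $Y=X_k$ on $[0,a]$. Thus $Y(0)<\Gamma=Y(a)\le Y(b)$. We claim that $Y\ge\Gamma$ throughout $[a,b]$.

Wherever $Y<\Gamma$ we have $\sigma_j=0$, so the derivative of $e^t(Y-\Gamma)$ is $e^t(J-\Gamma)$. Hence $J>\Gamma$ somewhere in $(0,a)$. If $Y$ dipped below $\Gamma$ and returned within $[a,b]$, there would be a later point with $J<\Gamma$, and a still later one with $J>\Gamma$. This contradicts (c) and proves the claim.

Let $\mu(t)=\int_0^t(\sigma_k-\sigma_j)$, which is nondecreasing and vanishes on $[0,a]$. For $i\ge k$,

$$Z_i-Z_j\ge\int_0^t(\sigma_k-\sigma_j)X_{k+1}\ge\Gamma\mu$$

Therefore $X_{i+1}-Y\ge E(\sigma_iZ_i-\sigma_jZ_j)\ge\Gamma E(\sigma_i\mu)$. By the claim, $\sigma_{i+1}\ge\Gamma E(\sigma_i\mu)$ on $[0,b]$. Using this for $i=k$ and $i=k+1$, we obtain

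$$\sigma_{k+2}(t)\ge\Gamma^2\int_0^t(t-u)e^{-(t-u)}\sigma_k(u)\mu(u)^2\,du,\qquad t\le b \tag{19}$$

*Step 3: a large potential must appear.* Let $H=30\Gamma+18$, and suppose that $H_{k+2}\le H$. By Lemma 2(ii), the difference $\psi=\phi_k-\phi_j$ solves

$$\dot\psi=-[1+\sigma_j(\phi_k+\phi_j)]\psi+\dot\mu\,(1-\phi_k^2)$$

so $0\le\psi\le E\dot\mu$. Consequently

$$\log\frac{W_k(b)}{W_j(b)}=\int_0^b(\dot\mu\phi_k+\sigma_j\psi)\le\int_0^b\!\!\int_0^be^{-|t-u|}\dot\mu(t)\sigma_k(u)\,du\,dt \tag{20}$$

Since $\dot\mu\le\sigma_k\le H$, the part with $u>b-1$ is at most $2H^2$.

For the other part, note that $se^{-s}\ge1/4$ on $[1,2]$. By (19), every subinterval $I$ of $[0,b-1]$ of length at most one satisfies

$$\int_I\sigma_k(1+\mu)^2\le2H+8H/\Gamma^2$$

Moreover, $1+\mu(t)\le[1+\mu(u)](1+H|t-u|)$. Summing over unit intervals gives

$$\int_{0\le u\le b-1}e^{-|t-u|}\sigma_k(u)\,du\le\frac{C_3}{[1+\mu(t)]^2}$$

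where $C_3$ depends only on $\Gamma$. Since $\int\dot\mu/(1+\mu)^2\le1$, the right side of (20) is at most $2H^2+C_3$.

Take $K=3\exp(2H^2+C_3)$. Then (18) is contradicted. Hence $H_{k+2}>H$.

*Step 4: exponentiation.* Suppose that $i<L$ and $H_i=X_i(t_*)\ge H$. Since $\dot X_i\ge-X_i$ and $X_i(\tau)\le\Gamma/2$, we have $t_*+1\le\tau$. On $[t_*,t_*+1]$,

$$\sigma_i\ge H_i/e-\Gamma\ge H_i/3$$

Also $X_{i+1}(t_*)\ge H_i$. Compare (8) with the system $\dot X=-X+H_iZ/3$, $\dot Z=-Z+H_iX/3$, started from $(H_i,0)$. This gives

$$H_{i+1}\ge e^{-1}H_i\cosh(H_i/3)\ge3\exp(H_i/3) \tag{21}$$

As $H_{k+2}/3>e$, iteration yields $H_L\ge3\,\mathrm{Tow}(L-k-1)$. This proves the first assertion.

*Step 5: the number of cells.* Since $k\le L-3$, (21) gives $H_L\ge4H_{L-1}\ge2(H_1+\Gamma)$. Let $(x,z)$ be any competing pair in the $L$th interval, and put $V=X_Lz-Z_{L-1}x$. Then $\dot V=-V+Jz$ and $V(0)\le\epsilon\Gamma$. Since $z$ increases from $\epsilon$, we have $V\le(H_1+\Gamma)z$.

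Consider a time at which $X_L=H_L$. There $Z_{L-1}x\ge zH_L/2$, and $x\le\Gamma$ because the run is orderly. Hence at that time

$$(x,z)\le(2\Gamma/H_L)\,(X_L,Z_{L-1})$$

Comparison preserves this inequality to the end of the interval. Summing over the $n-2$ competitors gives

$$1/y_{L-1}-1\le2(n-2)\Gamma/H_L$$

Together with Step 4, this proves the second assertion. ∎

## 8. PARAMETRIC REMARKS

*Feedback.* Theorem 2(II) holds for every $\beta>0$, with $n=L$ and $\epsilon$ arbitrarily small. The constant $\beta_0$ of Theorem 1 therefore cannot be made independent of the pair $(J,\tau)$, even for a list of four items.

*Bounded potentials.* Suppose that an orderly run has all potentials at most $Hx_*$. By Theorem 3, $y_k>y_j/K$ whenever $j<k\le L-3-\log^*H$. Thus a fall by the factor $K$ is possible only at the last few positions of the list. The theorem does not restrict shallow oscillations.

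*Cases not covered.* All three theorems assume $\Gamma>0$. The lower bound also assumes that the run is orderly. We do not know whether networks much smaller than those of Corollary 1 can produce every curve when the firing of different cells is allowed to overlap.
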